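\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\del}{\partial}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A short proof of the Wasserstein flatness of location-scale-shape models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fukushi, Nakanishi-Ohno and Matsuda proved that location-scale-shape models have zero curvature under the Wasserstein metric, although they are not totally geodesic. We give a short proof that evaluates no moment and uses no change of coordinates. The model is a submanifold of an $L^2$ space, and its tangent space depends on the shape parameter alone. This forces the covariant derivatives to commute. No smoothness of the base density is needed.

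\textbf{Keywords:} Wasserstein information matrix, location-scale-shape model, developable submanifold, displacement interpolation
\end{abstract}

\section{Introduction}

Optimal transport gives the space of probability distributions a Riemannian structure \cite{Otto,Villani}. Its restriction to a statistical model is described by the Wasserstein information matrix \cite{CL,LZ}, and a basic question about a model is whether this metric is curved. Location-scale models on the line are flat and totally geodesic \cite{LZ}.

Fukushi, Nakanishi-Ohno and Matsuda \cite{FNM} added a shape parameter, obtaining a class that contains the generalized extreme value and generalized Pareto families. Their main theorem states that these three-dimensional models are still flat \cite[Theorem 3]{FNM}. They also showed that the models are no longer totally geodesic. Their proof of flatness, the only one we know of, has four stages. It verifies explicit score functions, with a separate Taylor expansion at shape zero. It expresses the information matrix through a moment generating function. It diagonalizes this matrix by a change of coordinates. Finally, it reaches the identity matrix by a second, polar, change of coordinates.

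In this paper, we replace the first stage by the chain rule and dispense with the other three. A member of the model is the law of $\mu+\sigma h_\xi(Z)$ for a fixed random variable $Z$, and the Wasserstein metric is the $L^2$ metric on these random variables. The tangent space is spanned by $1$, $h_\xi$ and $\del_\xi h_\xi$, so it moves with only one coordinate. Curvature requires it to move with at least two.

The ingredients have known sources, although we prove all those needed for flatness. The representation by $Z$ appears in \cite[Lemma 1]{FNM}, where it serves to compute moments. The $L^2$ formula for the metric and its derivation with test functions are due to Li, Liu, Zha and Zhou \cite[Theorem 1 and Corollary 1]{LLZZ}, for positive densities. Equivalent formulas are \cite[Proposition 5]{CL} and \cite[Proposition 6]{LZ}. The geometric mechanism is the classical one behind developable surfaces, whose tangent planes are constant along their rulings \cite[Section 3-5]{doCarmo}. Our contribution is to observe that it applies directly to these models.

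Section 2 fixes the definitions. Section 3 realizes the model in a Hilbert space, and Section 4 proves the intrinsic and extrinsic results. Section 5 comments on the scope of the argument. The Appendix, on which no proof depends, explains how to recover the explicit formulas of \cite{FNM}.

\section{Preliminaries}

\subsection{Wasserstein information matrix}

Let $p_\theta=p(\cdot\,;\theta)$ be a parametric family of densities on $\bbr$, and write $\del_i=\del/\del\theta^i$. The Wasserstein score function $\Phi_i^W$ of \cite{LZ} solves
\[
\del_x\bigl(p_\theta\,\del_x\Phi_i^W\bigr)=-\del_i p_\theta,
\]
with its additive constant chosen to give mean zero. Only the derivative $v_i=\del_x\Phi_i^W\in L^2(p_\theta)$ enters the Wasserstein information matrix
\begin{equation}\label{wim}
I^W(\theta)_{ij}=\bbe_\theta[v_i(X)v_j(X)],
\end{equation}
which defines the Wasserstein metric $g_W$.

Since the support may move with $\theta$, we read the differential equation in the sense of distributions on $\bbr$:
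\begin{equation}\label{weak}
\del_i\,\bbe_\theta[\varphi(X)]=\bbe_\theta[\varphi'(X)v_i(X)]
\qquad\text{for all }\varphi\in C_c^\infty(\bbr).
\end{equation}
This determines $v_i$ in $L^2(p_\theta)$. Indeed, if $\tilde v_i$ is another solution, then $p_\theta(v_i-\tilde v_i)$ is integrable on $\bbr$ and has zero derivative, so it vanishes.

\subsection{Displacement interpolation}

Let $\mathcal P_2(\bbr)$ be the space of distributions with finite second moment, equipped with the $L^2$-Wasserstein distance. If two of its elements have quantile functions $Q_1$ and $Q_2$, the geodesic joining them, called the displacement interpolation, has quantile functions
\begin{equation}\label{interp}
(1-t)Q_1+tQ_2,\qquad 0\le t\le1;
\end{equation}
see \cite[Sections 2.2 and 5.1]{Villani}. As in \cite{FNM}, a model is called totally geodesic if it contains the displacement interpolation of any two of its members. We use \eqref{interp} only for the extrinsic result.

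\section{Location-scale-shape models}

Let $f$ be a probability density on $\bbr$, let $Z\sim f$, and let $\Xi\subset\bbr$ be open with $0\in\Xi$. As in \cite{FNM}, we assume that $M_f(s)=\bbe[e^{sZ}]$ is finite for $s\in2\Xi$. This is the condition for the distributions below to have finite variance. We do not need the further assumption $f\in C^4(\bbr)$ made there.

\begin{defi}[\cite{FNM}]
The \emph{location-scale-shape model} $\cals_f$ consists of the densities
\begin{equation}\label{density}
p(x;\theta)=\frac1{\sigma\tau}\,f\Bigl(\frac{\log\tau}{\xi}\Bigr),
\qquad \tau=1+\xi\,\frac{x-\mu}{\sigma},
\end{equation}
for $\theta=(\mu,\sigma,\xi)\in\Theta=\bbr\times\bbr_{>0}\times\Xi$. The density is zero where $\tau\le0$, and $(\log\tau)/\xi$ means $(x-\mu)/\sigma$ when $\xi=0$.
\end{defi}

\begin{ex}
Take $\Xi=(-\infty,1/2)$. The choice $f(z)=\exp(-z-e^{-z})$ gives the generalized extreme value family. The discontinuous choice $f(z)=e^{-z}\mathbf 1_{\{z>0\}}$ gives the generalized Pareto family.
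\end{ex}

Put
\[
h_\xi(z)=\int_0^z e^{\xi u}\,\dd u,\qquad x_\theta(z)=\mu+\sigma h_\xi(z).
\]
Then $x_\theta'(z)=\sigma e^{\xi z}>0$, and $x=x_\theta(z)$ gives $\tau=e^{\xi z}$. Thus \eqref{density} is the change-of-variables formula $p(x_\theta(z);\theta)=f(z)/x_\theta'(z)$, which says that
\[
x_\theta(Z)\sim p_\theta .
\]

We regard $x_\theta$ as a point of the Hilbert space $H=L^2(f)$, with inner product $\langle a,b\rangle=\bbe[a(Z)b(Z)]$. A nonzero analytic function on $\bbr$ has at most countably many zeros, so
\begin{equation}\label{analytic}
\text{analytic functions that are equal in $H$ are equal on all of $\bbr$.}
\end{equation}
If $Q$ is the quantile function of $f$, then that of $p_\theta$ is $x_\theta\circ Q$. Hence $p_\theta$ determines $x_\theta\in H$, and by \eqref{analytic} it determines $\theta$. We may therefore identify $\cals_f$ with $\Theta$. Below, a dot denotes $\del_\xi$.

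\begin{lem}\label{lem_smooth}
The curve $\xi\mapsto h_\xi$ is smooth in $H$. For every $\xi\in\Xi$, the vectors $1,h_\xi,\dot h_\xi,\ddot h_\xi$ are linearly independent.
\end{lem}

\begin{proof}
For $k\ge0$ and $\xi\in[a,b]\subset\Xi$,
\begin{equation}\label{bound}
|\del_\xi^k h_\xi(z)|=\Bigl|\int_0^z u^ke^{\xi u}\,\dd u\Bigr|
\le |z|^{k+1}(1+e^{az}+e^{bz}).
\end{equation}
The right side belongs to $H$, because $M_f$ is finite near $0$, $2a$ and $2b$. Dominated convergence gives smoothness.

By \eqref{analytic}, a relation $c+c_0h_\xi+c_1\dot h_\xi+c_2\ddot h_\xi=0$ in $H$ holds for every $z$. Its $z$-derivative is $(c_0+c_1z+c_2z^2)e^{\xi z}=0$. So $c_0=c_1=c_2=0$, and then $c=0$.
\end{proof}

\begin{lem}\label{lem_metric}
We have $I^W(\theta)_{ij}=\langle\del_ix_\theta,\del_jx_\theta\rangle$.
\end{lem}

\begin{proof}
For $\varphi\in C_c^\infty(\bbr)$, the bound \eqref{bound} allows us to differentiate under the expectation:
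\[
\del_i\,\bbe[\varphi(x_\theta(Z))]=\bbe[\varphi'(x_\theta(Z))\,\del_ix_\theta(Z)].
\]
Thus \eqref{weak} is solved by $v_i=(\del_ix_\theta)\circ x_\theta^{-1}$, a smooth function on the interval $x_\theta(\bbr)$ that carries $p_\theta$. Substitute it into \eqref{wim}.
\end{proof}

\section{Intrinsic and extrinsic Wasserstein geometry}

We begin with the intrinsic curvature.

\begin{thm}[{\cite[Theorem 3]{FNM}}]\label{thm_flat}
The metric $g_W$ on $\cals_f$ is Riemannian, and its curvature tensor is identically zero.
\end{thm}

\begin{proof}
The partial derivatives of $x_\theta$ are $1$, $h_\xi$ and $\sigma\dot h_\xi$. By Lemmas \ref{lem_smooth} and \ref{lem_metric}, $g_W$ is smooth and positive definite, and $\theta\mapsto x_\theta$ is an isometric immersion into $H$. Its tangent space
\[
T_\xi=\operatorname{span}\{1,h_\xi,\dot h_\xi\}
\]
does not depend on $\mu$ or $\sigma$. Let $\Pi_\xi$ be the orthogonal projection onto $T_\xi$, which is smooth in $\xi$ by the Gram--Schmidt process.

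View vector fields as smooth maps $V:\Theta\to H$ with $V=\Pi_\xi V$. As for a submanifold of Euclidean space, the Levi-Civita connection is
\[
\nabla_iV=\Pi_\xi\,\del_iV.
\]
Indeed, this connection is metric by the product rule, and torsion-free because $\del_i\del_jx_\theta=\del_j\del_ix_\theta$.

Let $i$ be $\mu$ or $\sigma$. Then $\del_i$ commutes with $\Pi_\xi$, so $\nabla_iV=\del_iV$ for every vector field $V$. For any coordinate $j$, it follows that
\[
\nabla_i\nabla_jV=\del_i\,\Pi_\xi\,\del_jV=\Pi_\xi\,\del_j\del_iV=\nabla_j\nabla_iV,
\]
that is, $R(\del_i,\del_j)=0$. Every pair of distinct coordinates contains $\mu$ or $\sigma$. Hence $R=0$.
\end{proof}

We turn to the extrinsic geometry. The next proof follows \cite{FNM} in comparing quantile functions. Differentiating in $z$ lets us treat zero and nonzero shapes together.

\begin{prop}[{\cite[Proposition 4]{FNM}}]\label{prop_geodesic}
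Let $(p_t)$ be the displacement interpolation from $p_{\theta_1}$ to $p_{\theta_2}$, where $\theta_k=(\mu_k,\sigma_k,\xi_k)$, and fix $t\in(0,1)$. Then $p_t$ belongs to $\cals_f$ exactly when $\xi_1=\xi_2$.
\end{prop}

\begin{proof}
By \eqref{interp} and \eqref{analytic}, the equality $p_t=p_\theta$ is equivalent to
\[
(1-t)x_{\theta_1}+t\,x_{\theta_2}=x_\theta\quad\text{on }\bbr.
\]
If $\xi_1=\xi_2$, this holds with $\theta=(1-t)\theta_1+t\theta_2$. Conversely, suppose it holds for some $\theta=(\mu,\sigma,\xi)$. Differentiating in $z$ and dividing by $e^{\xi z}$ gives
\[
(1-t)\sigma_1e^{(\xi_1-\xi)z}+t\sigma_2e^{(\xi_2-\xi)z}=\sigma .
\]
Both terms on the left are positive, so both are bounded on $\bbr$. This forces $\xi_1=\xi=\xi_2$.
\end{proof}

\begin{cor}
No model $\cals_f$ is totally geodesic in $\mathcal P_2(\bbr)$.
\end{cor}

\begin{rem}
The model is in fact extrinsically curved at every point. Its second fundamental form in $H$ takes the value $\sigma(\ddot h_\xi-\Pi_\xi\ddot h_\xi)$ on $(\del_\xi,\del_\xi)$, and this vector is nonzero by Lemma \ref{lem_smooth}.
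\end{rem}

\section{Discussion}

The two results describe the same family of tangent spaces. The model is extrinsically curved because $T_\xi$ moves, and intrinsically flat because it moves with a single coordinate.

The proof of Theorem \ref{thm_flat} uses the formula for $h_\xi$ only through the two lemmas. It therefore applies to any family $\mu+\sigma h_\xi(Z)$ for which the identity in Lemma \ref{lem_metric} holds and $h_\xi$ is a smooth curve in $H$ with $1,h_\xi,\dot h_\xi$ linearly independent. With several shape parameters, the same computation gives $R(\del_\mu,\cdot)=R(\del_\sigma,\cdot)=0$, but gives no conclusion for a pair of shape directions.

The restriction to the real line matters in Lemma \ref{lem_metric}. There the velocity $v_i$ is automatically the derivative of a function, whereas in higher dimensions the corresponding vector field need not be a gradient.

\appendix
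\section{Recovering the explicit formulas}

\paragraph{Score functions and information matrix.}
For $\xi\ne0$, writing the functions $v_i$ of Lemma \ref{lem_metric} in terms of $\tau=e^{\xi z}$ gives
\[
v_\mu=1,\qquad v_\sigma=\frac{x-\mu}{\sigma}=\frac{\tau-1}{\xi},\qquad
v_\xi=\frac{\sigma}{\xi^2}(\tau\log\tau-\tau+1).
\]
For $\xi=0$ they are $1$, $(x-\mu)/\sigma$ and $(x-\mu)^2/(2\sigma)$. These are the $x$-derivatives of the score functions in \cite[Theorem 1]{FNM}, so our metric is exactly the one studied there. The entries listed in \cite[Theorem 2]{FNM} result from expanding $v_iv_j$ and using $\bbe_\theta[\tau^r(\log\tau)^k]=\xi^kM_f^{(k)}(r\xi)$ for $r=0,1,2$.

\paragraph{Warped product.}
Write $x_\theta=\alpha+\beta e_\xi$, where $\alpha$ and $\beta$ are the mean and standard deviation of $p_\theta$, and $e_\xi$ is $h_\xi$ standardized so that $\langle e_\xi,1\rangle=0$ and $\|e_\xi\|=1$. Differentiating these two identities shows that $1,e_\xi,\dot e_\xi$ are mutually orthogonal. Lemma \ref{lem_metric} then yields
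\[
g_W=\dd\alpha^2+\dd\beta^2+\beta^2\|\dot e_\xi\|^2\,\dd\xi^2 .
\]
This is \cite[Proposition 3]{FNM}, and it identifies the function $\psi(\xi)$ there as $\|\dot e_\xi\|^2$. The formula reflects a structure found by Takatsu and Yokota \cite{TY}: the whole space $\mathcal P_2(\bbr)$ is the product of a line and a metric cone.

\end{document}
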